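# Optimum Perfect Universal Steganography of Finite Memoryless Sources by Sorting Fractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the main result of Balado and Haughton: with a passive warden and a fixed finite alphabet, permutation coding preserves the histogram of a host of length $n$, has asymptotically optimum embedding rate, and can be implemented with $O(n)$ complexity. Arithmetic coding is replaced by one inequality about a sorted list of fractions. Applied to the whole message, the resulting encoder reaches every rearrangement of the host in $O(n)$ operations on long integers. Applied only to the leading bits of the message, it takes $O(n)$ operations on $O(\log n)$-bit words and loses at most a fraction $1/n$ of the messages. The proof carries over to partitioned permutation coding, whose main squared-error results are also rederived.

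## I. Introduction

In steganography with a passive warden, an encoder hides a message in a host signal, and the result must be statistically indistinguishable from an innocent signal [2]. If the host comes from an unknown memoryless source, the encoder can only rearrange its elements. The optimum embedding rate is therefore set by the number of rearrangements, and the difficulty lies in mapping messages to rearrangements efficiently.

Balado and Haughton [1] do this with adaptive arithmetic coding. They analyze nested intervals of exact length, and they rely on the source coding literature for a linear-time implementation. A complete proof along that route must also describe a finite-precision arithmetic coder and control its rounding.

Here we take a shorter route. Given the counts $g_k$ of the $N$ host elements not yet used, we sort the fractions $j/g_k$, for $j=0,1,2,\ldots$ The message $m$ selects one of them. Its index $k$ gives the next output symbol, and its numerator becomes the new message. The selected fraction is at most $m/N$, which forces the message down to zero by the end of the host. The decoder can therefore start from zero and undo the steps.

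Section II states the theorem and Section III reviews earlier proofs. Section IV contains the whole proof. Sections V and VI treat embedding distortion and its control, and Section VII concludes.

## II. Preliminaries

*a) Notation.* The host is $\mathbf x\in\mathcal V^n$, where $n\ge2$ and $\mathcal V=\{v_1,\ldots,v_q\}\subset\mathbb Z$. Its histogram is $\mathbf h$, its type is $\mathbf p=\mathbf h/n$, and $H=-\sum_kp_k\log p_k$. Logarithms are base 2. The number of rearrangements of $\mathbf x$ is
$$r=\frac{n!}{h_1!\cdots h_q!}.$$
A *word* is an integer of $O(\log n)$ bits. In complexity estimates $q$ is fixed unless it is displayed.

*b) Setting.* The encoder turns $\mathbf x$ and a message $m\in\{0,\ldots,M-1\}$ into $\mathbf y\in\mathcal V^n$, where $M$ may depend on the host. The decoder must recover $m$ without error from $\mathbf y$ alone. The embedding rate is $\rho=(1/n)\log M$.

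An encoder is *first-order perfect* if $\mathbf y$ always has the histogram of $\mathbf x$. This is the requirement imposed in [1]. It is *perfect universal* if, with a uniform message, $\mathbf y$ has the distribution of $\mathbf x$ for every memoryless source on $\mathcal V$.

**Theorem.**

1. *Every perfect universal encoder is first-order perfect, and every first-order perfect encoder has $M\le r$.*
2. *There is a perfect universal encoder with $M=r$ for every host. Encoding and decoding take $O(n)$ arithmetic operations on integers of $O(n)$ bits.*
3. *There is a first-order perfect encoder with $M=\lceil(1-1/n)r\rceil$ for every host. Encoding and decoding take $O(n)$ word operations in the worst case.*
4. *Both encoders satisfy*
$$H-\frac qn\log(n+1)\le\rho\le H.$$

In [1], $\lfloor\log r\rfloor$ bits are embedded under exact arithmetic, and the effect of finite precision is not assessed. Part 2 gives that result with all $r$ messages. Part 3 gives linear complexity with bounded registers, at a cost of at most one bit and with the same rate bounds as in [1]. We do not claim $M=r$ with $O(n)$ word operations in the worst case. The Appendix, which the theorem does not need, achieves this on average.

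## III. Prior Work and Problem History

The rearrangements of a vector form a permutation code in the sense of Slepian [3]. Ryabko and Ryabko [4] used rearrangements to obtain asymptotically optimum perfect steganography. The classical way to index them is enumerative coding [5], which counts the completions of each prefix. Its correctness proof is short, but the counts can have $\Theta(n)$ bits, so it does not give a linear number of word operations.

Earlier proofs overcome this with further machinery. One option is to round the counts to floating point, as in [6, Sec. VII]. The other is arithmetic coding with decreasing counts [7], which is the method of [1] and of constant composition distribution matching [8]. Its finite-precision form was analyzed by Ramabadran [9] and by Pikus, Xu and Kramer [10], whose result is the closest to part 3. They track rounded interval endpoints and a scale factor, and they bound the dilation of the final intervals. A recent construction by Ryabko [11] invokes a redundancy theorem for finite-precision arithmetic coders. Bodini and Durand [12] sample rearrangements in linear expected time, but do not address the recovery of a message.

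Our encoding step is an asymmetric numeral system in the sense of Duda. He proposed ordering symbols by sorted fractions, with numerators $1,2,\ldots$ [13, Sec. 5.1] or $\frac12,\frac32,\ldots$ [14], and he introduced the use of a short register with a stack of bits; see also [15]. Severo et al. [16] use such a system to draw without replacement from a multiset. In their application the final state is available for undoing the draws. A steganographic decoder receives only the rearrangement.

The observation made here is that, with numerators starting at zero, a single inequality shows that the final state is zero and need not be sent. This ordering is Adams's apportionment method, and the inequality is a form of its upper quota property [17]. We are not aware of its earlier use for indexing rearrangements. For part 2 alone, our argument is about as brief as the enumerative one. The main simplification is that the same argument proves part 3, with no intervals, rounded counts, carries or termination rule.

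## IV. Permutation Codes from Sorted Fractions

### A. Embedding rate

Parts 1 and 4 follow from standard arguments, which we include for completeness. Let $P(\mathbf y|\mathbf x)$ be the probability that a perfect universal encoder turns $\mathbf x$ into $\mathbf y$. For every pmf $\pi$ on $\mathcal V$,
$$\sum_{\mathbf x}P(\mathbf y|\mathbf x)\prod_i\pi(x_i)=\prod_i\pi(y_i).$$
Both sides are homogeneous of degree $n$ in $\pi$, so they agree as polynomials. Since the coefficients are nonnegative, $P(\mathbf y|\mathbf x)=0$ unless the two histograms agree. Distinct messages need distinct outputs, so preserving the histogram forces $M\le r$. This proves part 1.

Next, expand $1=(p_1+\cdots+p_q)^n$, as in [18, Ch. 11]. There are at most $(n+1)^{q-1}$ terms, one for each histogram $\mathbf g$, namely $(n!/n^n)\prod_kh_k^{g_k}/g_k!$. The factor $h_k^{g_k}/g_k!$ is largest at $g_k=h_k$, so the largest term is $r2^{-nH}$. Hence
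$$2^{nH}(n+1)^{1-q}\le r\le2^{nH}.$$
Both values of $M$ in the theorem lie between $r/(n+1)$ and $r$, which proves part 4.

### B. The sorted list

Take nonnegative integer counts $g_1,\ldots,g_q$ with sum $N\ge1$, and ignore the symbols whose count is zero. List all pairs $(k,j)$, with $j=0,1,2,\ldots$, in increasing order of $j/g_k$, breaking ties by increasing $k$. Number the positions from zero.

**Property.** *If $(s,j)$ is at position $z$, then*
$$\left\lfloor\frac zN\right\rfloor\le\frac j{g_s}\le\frac zN.\tag{1}$$

*Proof.* The number of pairs whose fraction is below $t\ge0$ is $\sum_k\lceil tg_k\rceil\ge tN$, with equality when $t$ is an integer. For $t=j/g_s$ all these pairs precede $(s,j)$, so $tN\le z$. For $t=\lfloor z/N\rfloor$ they fill the positions below $tN\le z$, so $(s,j)$ is not among them. ∎

The list is never stored. Counting the predecessors of $(s,j)$ gives its position:
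$$z=\sum_{k<s}\left(\left\lfloor\frac{jg_k}{g_s}\right\rfloor+1\right)+\sum_{k\ge s}\left\lceil\frac{jg_k}{g_s}\right\rceil.\tag{2}$$
It follows that $(z-q)g_s/N\le j\le zg_s/N$. Given $z$, this leaves at most $2q$ candidate pairs in all, and (2) identifies the right one. For fixed $q$, both conversions take $O(1)$ arithmetic operations.

### C. Optimum encoding algorithm

The encoder starts with $\mathbf g\leftarrow\mathbf h$ and the message $m$. For $i=1,\ldots,n$ it performs two steps:

1. Find the pair $(s,j)$ at position $m$ in the list for $\mathbf g$.
2. Set $y_i\leftarrow v_s$, $\;m\leftarrow j$ and $g_s\leftarrow g_s-1$.

The output is a rearrangement of $\mathbf x$. By (1), each stage multiplies $m$ by at most $g_s/N$. Over the $n$ stages the denominators are $n,\ldots,1$, and the numerators belonging to $v_k$ are $h_k,\ldots,1$. Therefore, for an initial message $m<r$,
$$m_{\rm final}\le m\,\frac{h_1!\cdots h_q!}{n!}=\frac mr<1,\tag{3}$$
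and so $m_{\rm final}=0$.

The decoder knows the counts used at stage $i$, since they are the histogram of $y_i,\ldots,y_n$. It starts with $m\leftarrow0$. For $i=n,\ldots,1$ it replaces $m$ by the position of $(s,m)$, where $v_s=y_i$. This undoes the stages one by one and returns the message.

The $r$ messages thus correspond bijectively to the $r$ rearrangements, and a uniform message gives a uniform rearrangement. A memoryless host is also uniform given its histogram, so $\mathbf y$ has the distribution of $\mathbf x$. This proves part 2.

*Example 1.* Take symbols $a,b$ with $\mathbf h=(2,2)$. The first list begins
$$(a,0),\ (b,0),\ (a,1),\ (b,1),\ (a,2),\ (b,2).$$
Message $5$ selects $(b,2)$, and the later stages select $(a,1)$, $(b,0)$ and $(a,0)$. Messages $0,\ldots,5$ give $aabb$, $baab$, $abab$, $bbaa$, $abba$ and $baba$, respectively.

### D. Bounded registers

To prove part 3 we apply the same step to the leading bits of $m$. Put $K=n^2$. At each stage let $b\ge0$ be the least integer with $m<2^{b+1}KN$, and write
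$$m=2^bz+\ell,\qquad0\le\ell<2^b.$$
Find the pair $(s,j)$ at position $z$, output $v_s$, and continue with $m'=2^bj+\ell$ and the decremented counts.

*The step can be undone.* By (1),
$$\left\lfloor\frac{m'}{2^bg_s}\right\rfloor=\left\lfloor\frac j{g_s}\right\rfloor=\left\lfloor\frac zN\right\rfloor=\left\lfloor\frac m{2^bN}\right\rfloor.\tag{4}$$
This integer is below $2K$, and it is at least $K$ if $b>0$. Hence $b$ is also the least nonnegative integer with $m'<2^{b+1}Kg_s$. From $m'$ and $s$ the decoder therefore recovers $b$, then $j$ and $\ell$, and then $z$ and $m$.

*The message still reaches zero.* Either $b=0$ and $\ell=0$, or $\ell<2^b\le m/(KN)$. In both cases (1) gives
$$m'\le m\frac{g_s}N+\ell\le\Big(1+\frac1K\Big)\,m\,\frac{g_s}N.$$
So the bound in (3) grows by a factor $(1+1/K)^n\le\mathrm e^{1/n}$. It stays below one for every initial message $m<(1-1/n)r$.

*The cost is linear.* Keep $z<2n^3$ in a register and the $b$ bits of $\ell$ on a stack, with the most significant on top. A step changes only the register. The correct $b$ is reached by moving bits between register and stack, one at a time, until $z<2KN$ and either $z\ge KN$ or $b=0$.

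The next value of $N$ is at least $g_s/2$, so $b$ rises by at most one between stages. Since the message has at most $\lceil n\log q\rceil$ bits, there are at most $\lceil n\log q\rceil+2n$ moves in all. The decoder visits the same values of $b$ in reverse. This proves part 3 and completes the proof of the theorem. ∎

*Large alphabets.* The dependence on $q$ is easily reduced. Place the symbols at the leaves of a balanced binary tree, and descend it by applying the two-symbol list at each node, with the subtree totals as counts. The composite map $z\mapsto(s,j)$ is again a bijection satisfying (1). The same proof then gives $O(q+n\log q)$ operations.

## V. Embedding Distortion

The main distortion formulas of [1] follow from symmetry alone. Let $\mathbf Y$ be a uniform rearrangement of $\mathbf x$, as produced in Section IV-C. Let $\mathbf c$ have all its entries equal to the mean of $\mathbf x$, and put
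$$\mathbf a=\mathbf x-\mathbf c,\qquad\mathbf B=\mathbf Y-\mathbf c,\qquad S=\|\mathbf a\|^2.$$
The entries of $\mathbf B$ are exchangeable, their sum is zero, and their squares sum to $S$. Hence
$$\mathrm E\{B_i\}=0,\qquad\mathrm E\{B_i^2\}=\frac Sn,\qquad\mathrm E\{B_iB_{i'}\}=-\frac S{n(n-1)}\quad(i\ne i').$$
The watermark $\mathbf W=\mathbf Y-\mathbf x$ has power $\|\mathbf W\|^2=2S-2\mathbf a^t\mathbf B$. Using $\sum_{i\ne i'}a_ia_{i'}=-S$ and $|\mathbf a^t\mathbf B|\le S$, we obtain
$$\mathrm E\{\|\mathbf W\|^2\}=2S,\qquad\mathrm{Var}\{\|\mathbf W\|^2\}=\frac{4S^2}{n-1},\qquad\|\mathbf W\|^2\le4S.\tag{5}$$
Finally, each $Y_i$ has pmf $\mathbf p$, so the expected fraction of changed elements is $1-\|\mathbf p\|^2$.

## VI. Embedding Distortion Control

### A. Partitioned permutation coding

Distortion is controlled in [1] by splitting the positions into groups known to both parties, and rearranging only within groups. Suppose that group $u$ has $r_u$ rearrangements, and let $r^*=\prod_ur_u$.

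Run the encoder through the groups in turn, without resetting $m$. The ratios $g_s/N$ now multiply to $1/r^*$, so the message counts and costs of Sections IV-C and IV-D hold with $r^*$ in place of $r$. Let $\mathbf c$ now carry the mean of each group on that group, and again put $S=\|\mathbf x-\mathbf c\|^2$. Summing (5) over the groups shows that the average power over all $r^*$ codewords is $2S$, and that the maximum is at most $4S$.

The groups may also be induced by a partition of $\mathcal V$, with position $i$ assigned according to the class of $x_i$. Then $y_i$ lies in the same class, so the decoder finds the same groups. Moreover, $r^*$, $S$ and $\|\mathbf x\|^2$ depend only on that partition and on $\mathbf h$. Both parties can therefore select the same best partition from a shared ordered list, subject to a constraint on the average power. This is the blind adaptive partitioning of [1].

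### B. Rate-distortion bound

Let $D=2S/n$ and $\tau=D/2+1/12$. The $r^*$ codewords are integer vectors, so the open unit cubes centered at them are disjoint. On each cube, the mean squared distance to $\mathbf c$ is $S+n/12=n\tau$.

Consider the Gaussian distribution with mean $\mathbf c$ and covariance $\tau\mathrm I$. By Jensen's inequality, it gives each cube mass at least $(2\pi\mathrm e\tau)^{-n/2}$. The total mass of the cubes is less than one, and so
$$\rho\le\frac1n\log r^*<\frac12\log\left(2\pi\mathrm e\Big(\frac D2+\frac1{12}\Big)\right).$$
This is the upper bound of [1] for partitioned permutation codes. The argument is a geometric form of the Djackov–Massey–Willems bound cited there. We do not revisit the experiments of [1], or its auxiliary bounds involving Hamming distortion and embedding efficiency.

## VII. Concluding Remarks

We have shown that efficient permutation coding follows from the inequality $j/g_s\le z/N$ and one telescoping product. Neither party computes a multinomial coefficient or an interval. Because the argument needs only an upper bound on the remaining message, it tolerates leaving the low-order bits untouched, and this is what gives linear complexity with bounded registers.

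## Appendix

We show that, for fixed $q$ and a uniform message, a perfect universal encoder with $M=r$ can be run and inverted in $O(n)$ expected word operations. We mix the *exact* step of Section IV-C with the *short* step of Section IV-D.

Partition $[0,\infty)$ into cells $[2^bt,2^b(t+1))$, where the integer $t$ satisfies $0\le t<2K$ for $b=0$ and $K\le t<2K$ for $b>0$. By (1) and (4), both steps put $m'/g_s$ in the cell of $m/N$. The decoder therefore knows the cell, and the choice of step may depend on it.

Let $R=N!/\prod_kg_k!$. Both parties keep the same floating-point estimate $\tilde R\in[(1-1/n)R,R]$. They obtain it by multiplying out $r$ and then multiplying by $g_s/N$ at each stage, always rounding down. There are $O(n)$ roundings, so $O(\log n)$ bits suffice. The decoder computes these estimates in a preliminary forward pass.

Use the short step if the right end of the cell is at most $\tilde R/N$, and the exact step otherwise. In both cases $m<R$ implies $m'<Rg_s/N$, which is the next value of $R$. At the end $R=1$, so the message reaches zero and we again have a bijection.

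Exactly $R$ messages lead to a given output prefix, and they reach distinct values below $R$. The current $m$ is thus uniform on $\{0,\ldots,R-1\}$, given the prefix. For $b=0$ the two steps coincide. For $b>0$ the exact step is used only if $(1+1/K)m>\tilde R$. This requires $m>(1-2/n)R$, which has probability at most $2/n$.

An exact step costs $O(n)$ word operations, since it multiplies and divides long integers only by words. Each stage therefore adds $O(1)$ to the expected cost.
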